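# The Unluckiest Robot: Detection Time of Dynamic Crowd Vetting for Large Teams on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dynamic Crowd Vetting (DCV), robots perform lazy random walks, observe the robots they meet, and identify the malicious ones by a vote. Its known running time is the smaller of a hitting-time bound and a meeting-time bound. We ask which property of the graph really sets this time. On every connected graph we determine, up to absolute constants, the worst-case time until each legitimate robot has met most of the others $r$ times. At failure probability $e^{-k}$ it is
$$\max_{A}\ \min\{k/\lambda(A),\ 1/\gamma_r(A)\}.$$
Here $\lambda(A)$ is the rate of escape from a set of sites $A$, and $\gamma_r(A)$ is a meeting rate for a walk conditioned to stay in $A$. We assume that $k$ is at least logarithmic in the numbers of robots and sites, and that at least $60k$ robots are legitimate. If $r$ is large enough to suppress the observation noise, this is also the order of the least duration beyond which all choices of DCV's two phase lengths succeed. In this regime the formula sharpens both known bounds.

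## I. Introduction

Robots with noisy evidence about one another can identify malicious teammates sooner by pooling their opinions [2]. Cavorsi, Mallmann-Trenn, Saldaña and Gil [1] carried this idea to robots that walk randomly on a graph. In their DCV algorithm, a robot distrusts anyone it has observed fewer than $r$ times. Their analysis therefore waits until every legitimate robot has met most of the others $r$ times. For $N$ robots, observation quality $\varepsilon$ and failure probability $\delta/N$, they prove that phases of length
$$O\big(\min\{rT_{\rm hit},\ \varepsilon^{-2}\log(N/\delta)\,T_{\rm meet}\}\big)\tag{1}$$
suffice. They discuss tightness only for particular graphs.

The wait is set by the robot with the least fortunate trajectory. Oliveira and Peres [3] bound the time to meet an *arbitrary* trajectory in terms of $T_{\rm hit}$, but a finite team need not contain the worst trajectory. One walker avoiding many is known as the lamb and lions problem [7], or survival among mobile traps [8], [9]. Those works concern the line and lattices, where standing still is optimal if the traps are uniformly spread. On general graphs, related work treats coalescence [4], chains of acquaintances [5] and the first meeting of two groups [6]. To our knowledge, the time needed here has not been characterized.

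The main contribution of this paper is such a characterization, for large teams and worst-case starting sites. Up to constants, the delay is explained by a robot that remains in one fixed set of sites. Taking all sites gives a meeting-time term, and taking one site gives a hitting-time term. Other sets produce behavior that (1) misses, such as growth like $\sqrt{\log N}$. We also bound the time by
$$O\Big(\min\big\{T_{\rm hit}+r/\pi_{\min},\ \ rT_{\rm meet}+k\sqrt{T_{\rm meet}T_{\rm rel}}\big\}\Big),$$
where $k$ plays the role of $\log(N/\delta)$. For $r=1$, the second expression has the shape of the coalescence bound in [4, Theorem 1.1], with the relaxation time replacing the mixing time.

The central step determines, up to constants, the survival exponent of one walker among $k$ others in any finite lazy reversible chain. It borrows three ideas: product trial functions [12], conditioning on coordinates one at a time [11], and a variant of the landscape function [13]. For immobile traps, survival by confinement goes back to Donsker and Varadhan [10].

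## II. Problem Formulation

A team of $N$ robots moves on a set $\mathcal V$ of $n\ge2$ sites. An unknown subset of $L$ robots is legitimate. These follow independent copies of an irreducible reversible chain $P$ with $P(x,x)\ge1/2$ and stationary distribution $\pi$. The lazy walk on a connected graph is the main example. The other robots are malicious, and may move and report arbitrarily.

### A. Background

*1) Trust observations.* Two robots *meet* in each step in which they share a site. At each meeting, a legitimate robot $i$ obtains an observation of the other robot $j$, with value in $[0,1]$. The $m$-th observations of $j$ by $i$ are independent over all triples $(i,j,m)$. Their means are at least $1/2+\varepsilon$ if $j$ is legitimate, and at most $1/2-\varepsilon$ otherwise, where $0<\varepsilon\le1/2$.

Fix an integer $r\ge1$ and put $\theta=1/r$. For legitimate $i$, let $S_i(t)$ consist of $i$ and the legitimate robots that meet $i$ at least $r$ times in steps $1,\dots,t$.

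*2) Random walks.* We write $T_{\rm hit}$ and $T_{\rm meet}$ for the worst-case expected hitting and meeting times, and $T_{\rm rel}$ for the inverse spectral gap. Norms and inner products use $\pi$, or its product measure. Put $\Delta=I-P$, so that $0\preceq\Delta\preceq I$, and put $q(x,y)=\pi(x)P(x,y)$. The Dirichlet form is
$$\mathcal E(f)=\langle f,\Delta f\rangle=\tfrac12\sum_{x,y}q(x,y)(f(x)-f(y))^2 .$$
For a function of several sites, $\Delta_j$ and $\mathcal E_j$ act on coordinate $j$, and $\mathcal E=\sum_j\mathcal E_j$. Absolute values and positive parts do not increase these forms, so all minimizers below can be taken nonnegative. For $g:\mathcal V^2\to\mathbb R$ let
$$Q_r(g)=\mathcal E(g)+\theta\sum_x\pi(x)^2g(x,x)^2 .$$

**Definition 1.** For nonempty $A\subseteq\mathcal V$ and an integer $k\ge1$, let
$$\begin{aligned}
\lambda(A)&=\min\{\mathcal E(f):\|f\|=1,\ \operatorname{supp}f\subseteq A\},\\
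\gamma_r(A)&=\min\{Q_r(g):\|g\|=1,\ \operatorname{supp}g\subseteq A\times\mathcal V\}-\lambda(A),\\
\mu&=\min_A\big\{\lambda(A)/k+\gamma_r(A)\big\},\qquad T^*=1/\mu .
\end{aligned}$$

Thus $T^*$ is within a factor of two of the expression in the abstract. For intuition, consider stationary walks in continuous time. The probability of staying in $A$ decays at rate $\lambda(A)$. Conditional on staying, $\mathbb E[e^{-M/r}]$ decays at rate $\gamma_r(A)$, where $M$ is the time spent together with a second, free walk.

### B. Problem Statement

**Problem 1.** On a given graph, how long does it take until every $S_i(t)$ contains most legitimate robots, with probability $1-e^{-k}$? How long must DCV run?

**Assumptions.** Theorems 1 and 2 assume
$$k\ge\max\{20,\ \log N,\ \log(1/\pi_{\min})\},\qquad L\ge60k. \tag{2}$$
For the lazy walk on a graph, $1/\pi_{\min}\le n^2$. All other results hold for all integers $k,r\ge1$. The letters $c,C$ denote positive absolute constants.

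## III. Algorithm

We recall DCV, allowing its phases to have different lengths. In [1] the lengths are equal.

> **Algorithm 1: DCV for a legitimate robot $i$.**
>
> *Phase 1.* Walk for $\tau_1$ steps. Trust $j$ if it was observed at least $r$ times and the observations average at least $1/2$. Always trust $i$.
>
> *Phase 2.* Walk for $\tau_2$ steps, collecting the Phase 1 opinions of the trusted robots met. These robots and $i$ are the *voters* of $i$. Declare $j$ legitimate exactly when at least half of the voters report trusting $j$.

DCV *succeeds* if every legitimate robot classifies every robot correctly. The *detection time* $T_{\rm DCV}$ is the least integer $\tau\ge1$ such that DCV succeeds with probability at least $1-e^{-k}$ whenever $\tau_1,\tau_2\ge\tau$. This must hold for all starting sites, all admissible observation laws and all malicious behavior.

## IV. Analysis

### A. Main Results

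**Theorem 1.** *Assume (2).*

*(a) From any starting sites, if $t\ge CT^*$, then with probability at least $1-2e^{-2k}$ every legitimate $i$ has $|S_i(t)|>19L/20$.*

*(b) If $t\le cT^*$, there are starting sites from which, with probability greater than $e^{-k}$, some legitimate $i$ has $|S_i(t)|<L/4$. This probability exceeds $0.9$ if $k\le10\log L$.*

**Theorem 2.** *Assume (2) and $r\ge\frac1{2\varepsilon^2}\log\frac{150N}{L}$. Then $cT^*\le T_{\rm DCV}\le CT^*$.*

The threshold used in [1] satisfies this condition on $r$. The upper bound covers equal phase lengths. The lower bound is proved with a short Phase 1 and a long Phase 2, and it concerns DCV rather than all protocols.

**Theorem 3.** *We have $T_{\rm rel}\le CT_{\rm meet}$, and for all $k,r\ge1$,*
$$T^*\le T_{\rm hit}+r/\pi_{\min},\qquad T^*\le C\big(rT_{\rm meet}+k\sqrt{T_{\rm meet}T_{\rm rel}}\big).$$

To prove these results, we first replace the set $A$ by a function (Lemma 1). We then relate the resulting two-walker problem to one walker among $k$ others (Lemma 2 and Proposition 1).

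### B. From Sets to Profiles

A *profile* $(f,u)$ consists of nonnegative unit vectors $f$ and $u_x$, $x\in\mathcal V$. Informally, $f^2$ is the density of the unlucky robot, and $u_x^2$ is that of another robot when the first is at $x$. Define
$$b(x)=\mathcal E(u_x)+\theta\pi(x)u_x(x)^2,$$
$$R(f,u)=\tfrac12\sum_{x,y}q(x,y)f(x)f(y)\|u_x-u_y\|^2+\sum_x\pi(x)f(x)^2b(x),$$
$$\nu=\min_{(f,u)}\big\{\mathcal E(f)/k+R(f,u)\big\}.$$
Every nonnegative unit vector $g$ on $\mathcal V^2$ can be written as $g(x,y)=f(x)u_x(y)$, with $f(x)=\|g(x,\cdot)\|$. The identity
$$\|f(x)u_x-f(y)u_y\|^2=(f(x)-f(y))^2+f(x)f(y)\|u_x-u_y\|^2$$
gives
$$Q_r(g)=\mathcal E(f)+R(f,u).\tag{3}$$

In particular, $\gamma_r(\{x\})$ is the minimum of $b(x)$ over $u_x$, and it lies in $(0,\theta\pi(x)]$. Put $\gamma_*=\min_x\gamma_r(\{x\})$. Since $\lambda(\{x\})\le1/2$ and $\lambda(\mathcal V)=0$,
$$0<\gamma_*\le\nu,\qquad \mu\le\gamma_*+\frac1{2k},\qquad \mu\le\gamma_r(\mathcal V)\le1.\tag{4}$$

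**Lemma 1.** $\nu\le\mu\le88\nu$.

*Proof.* Let $A$ attain $\mu$, and let $g=fu$ attain $\gamma_r(A)$. Then $f$ is supported in $A$, so $\mathcal E(f)\ge\lambda(A)$. By (3),
$$\nu\le Q_r(g)-(1-1/k)\mathcal E(f)\le\lambda(A)/k+\gamma_r(A)=\mu .$$

For the other direction, fix $\ell>k\nu$. By continuity there is a profile with $f>0$ everywhere and $\mathcal E(f)+kR(f,u)\le\ell$. Define the positive function
$$w(x)=k\,b(x)+\frac k2\sum_yP(x,y)\frac{f(y)}{f(x)}\|u_x-u_y\|^2 .$$
Then $\langle f,wf\rangle=kR(f,u)$. For any nonnegative unit vector $\phi$, the inequality $2\phi(x)\phi(y)\le\phi(x)^2\frac{f(y)}{f(x)}+\phi(y)^2\frac{f(x)}{f(y)}$ gives
$$kR(\phi,u)\le\langle\phi,w\phi\rangle.\tag{5}$$

Let $h$ solve $(\Delta+16\ell+w)h=w$. Evaluating this equation at a maximum and at a minimum of $h$ shows that $0<h<1$. We take
$$A=\{x:h(x)<1/2\}.$$
Expanding the squares gives, for every $\psi$,
$$\mathcal E(\psi h)=\langle\psi^2h,\Delta h\rangle+\tfrac12\sum_{x,y}q(x,y)h(x)h(y)(\psi(x)-\psi(y))^2.\tag{6}$$

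*The escape rate of $A$.* Apply (6) with $\psi=f$, and substitute $\Delta h=w(1-h)-16\ell h$. This gives
$$\mathcal E(fh)+16\ell\|fh\|^2\le\langle f,wf\rangle+\mathcal E(f)\le\ell .$$
The function $(f-2fh)_+$ is supported in $A$. Its norm is at least $1-2\|fh\|\ge1/2$, and its energy is at most $(\sqrt\ell+2\sqrt\ell)^2=9\ell$. Hence $A$ is nonempty and $\lambda(A)\le36\ell$.

*The meeting rate of $A$.* Let $\phi\ge0$ attain $\lambda(A)$. Apply (6) with $\psi=\phi/h$, and use $(1-h)/h\ge1$ on $A$:
$$\lambda(A)\ge\langle\phi^2,w(1-h)/h\rangle-16\ell\ge\langle\phi,w\phi\rangle-16\ell .$$
By (3) and (5), $k\gamma_r(A)\le kR(\phi,u)\le52\ell$. Thus $k\mu\le88\ell$, and we let $\ell$ decrease to $k\nu$. ∎

### C. One Walker Among $k$ Others

For $z=(x_0,\dots,x_k)\in\mathcal V^{k+1}$, let $W(z)$ count the indices $j\ge1$ with $x_j=x_0$. Put $H=\sum_{j=0}^k\Delta_j$, and let $\omega$ be the least eigenvalue of $H+\theta W$.

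**Lemma 2.** $k\nu/2\le\omega\le k\nu$.

*Proof.* For an optimal profile, consider the unit vector
$$F(z)=f(x_0)\prod_{j=1}^ku_{x_0}(x_j).\tag{7}$$
We have
$$\mathcal E_0(F)=\mathcal E(f)+\sum_{x,y}q(x,y)f(x)f(y)\big(1-\langle u_x,u_y\rangle^k\big),$$
and $1-\langle u_x,u_y\rangle^k\le\frac k2\|u_x-u_y\|^2$. Each coordinate $j\ge1$, with its term of $\theta W$, contributes $\sum_x\pi(x)f(x)^2b(x)$. Therefore
$$\omega\le\langle F,(H+\theta W)F\rangle\le\mathcal E(f)+kR(f,u)=k\nu.\tag{8}$$

Conversely, let $F\ge0$ be a unit minimizer for $\omega$. For $0\le m\le k$, let $F_m(x_0,\dots,x_m)$ be the norm of $F$ in the remaining coordinates. Put
$$e_m=\mathcal E_0(F_m),\qquad d_m=\mathcal E_m(F_m)+\theta\|F_m\mathbf 1_{x_m=x_0}\|^2,$$
the latter for $m\ge1$. By the reverse triangle inequality, taking the norm in one coordinate does not increase the energy in another. Hence
$$0\le e_0\le\dots\le e_k,\qquad e_k+\sum_{m=1}^kd_m\le\omega .$$

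Fix $m\ge1$ and freeze $\xi=(x_1,\dots,x_{m-1})$. Put $g_\xi(x,y)=F_m(x,\xi,y)$ and $f_\xi(x)=F_{m-1}(x,\xi)=\|g_\xi(x,\cdot)\|$. By (3) and homogeneity,
$$Q_r(g_\xi)-(1-1/k)\mathcal E(f_\xi)\ge\nu\|g_\xi\|^2 .$$
Averaging over $\xi$ with the product measure gives
$$d_m+(e_m-e_{m-1})+e_{m-1}/k\ge\nu .$$
Summing over $m$ yields $k\nu\le\sum_md_m+2e_k\le2\omega$. ∎

We now pass to discrete time. Let $\bar P=P^{\otimes(k+1)}$, let $D$ be multiplication by $e^{-\theta W}$, and put
$$K=D^{1/2}\bar PD^{1/2},\qquad\kappa=\|K\|.$$
If $M_j(t)$ counts the meetings of walkers $0$ and $j$ in steps $1,\dots,t$, then
$$\mathbb E_z\Big[\prod_{j=1}^ke^{-\theta M_j(t)}\Big]=\big((\bar PD)^t\mathbf 1\big)(z).\tag{9}$$
The matrix $\bar PD$ is similar to the self-adjoint operator $K$, so its spectral radius is $\kappa$. The largest row sum of a nonnegative matrix is at least its spectral radius. Also $(\bar PD)^t=\bar PD^{1/2}K^{t-1}D^{1/2}$ for $t\ge1$. Hence
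$$\max_z\big((\bar PD)^t\mathbf 1\big)(z)\ge\kappa^t,\qquad\|(\bar PD)^t\|\le\kappa^{t-1}.\tag{10}$$

**Proposition 1.** $k\mu/1056\le\log(1/\kappa)\le108k\mu$.

*Proof.* We use Lemmas 3–5 of the Appendix. The upper bound is Lemma 5 together with $\nu\le\mu$.

If $k\mu\le1$, Lemmas 1–3 give $1/\kappa\ge1+\omega/3\ge1+k\mu/528$, which implies the lower bound. If $k\mu>1$, then $\gamma_*\ge\mu/2$ by (4). Lemma 4 then gives $\log(1/\kappa)\ge k\gamma_*/4\ge k\mu/8$. ∎

### D. Meeting the Crowd

We use the Chernoff bound $\mathbb P[X\ge a]\le(e\,\mathbb EX/a)^a$ for a sum $X$ of independent indicators. Under (2) it gives
$$\mathbb EX\le L/150\quad\Longrightarrow\quad\mathbb P[X\ge L/20]\le e^{-L/20}\le e^{-3k}.\tag{11}$$

*Proof of Theorem 1(a).* Put $\eta=10^{-3}$ and $t_0=1+\lceil12000\,T^*\rceil$, which is $O(T^*)$ by (4). For a trajectory of walker $0$, let $Z$ be the conditional expectation of $e^{-\theta M_1(t_0)}$ when walker $1$ starts from $\pi$.

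Given that trajectory, the other walkers are independent. So (9), (10) and Proposition 1 give, for every starting site $x$,
$$\mathbb E_x[Z^k]=\big\langle\mathbf 1_{x_0=x}/\pi(x),\,(\bar PD)^{t_0}\mathbf 1\big\rangle\le\pi(x)^{-1/2}\kappa^{t_0-1}\le e^{k/2-11k}.$$
Markov's inequality yields $\mathbb P_x[Z\ge\eta]\le e^{-3k}$, and hence $\mathbb E_xZ\le2\eta$.

A walk from $x$ therefore meets an independent stationary walk by time $t_0$ with probability at least $1-2\eta$. By the coupling inequality, $P^{t_0}(x,\cdot)$ is within $2\eta$ of $\pi$ in total variation.

Now fix a legitimate robot $i$ and consider steps $t_0+1,\dots,2t_0$. Except with probability $e^{-3k}$, its trajectory in this interval has $Z<\eta$. Condition on such a trajectory. A stationary walker meets it fewer than $r$ times with probability at most $eZ$. The other legitimate robots thus fail to meet it $r$ times independently, each with probability at most $2\eta+e\eta\le1/200$.

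By (11), fewer than $L/20$ of them fail, except with probability $e^{-3k}$. A union bound over the $L\le e^k$ robots proves (a). ∎

*Proof of Theorem 1(b).* Let $t\le T^*/10800$. By (10) and Proposition 1, there is a state $(x,y_1,\dots,y_k)$ at which (9) is at least $e^{-k/100}$.

For a trajectory from $x$, now let $Z$ be the conditional expectation of $e^{-\theta M_1(t)}$ when walker $1$ starts at a uniformly chosen entry of $(y_1,\dots,y_k)$. The inequality of arithmetic and geometric means gives $\mathbb E_x[Z^k]\ge e^{-k/100}$. Since $Z\le1$ and $k\ge20$,
$$\mathbb P_x[Z\ge0.95]\ge e^{-k/100}-0.95^k\ge\tfrac12e^{-k/100}.$$

Start $\lfloor L/10\rfloor$ legitimate robots at $x$. Start the others at independent uniform entries of $(y_1,\dots,y_k)$. With probability at least $1-\exp(-Le^{-k/100}/25)$, some robot $i$ in the first group has $Z\ge0.95$.

Condition on the trajectories of that group and fix such an $i$. Each robot of the second group independently meets $i$ at least $r$ times with probability at most $0.05/(1-1/e)<0.08$. As $L\ge1200$, Hoeffding's inequality shows that fewer than $0.15L$ do so, with probability at least $0.99$. In that case $|S_i(t)|<L/4$.

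The overall probability is at least $0.99\big(1-\exp(-Le^{-k/100}/25)\big)$. This exceeds $e^{-k}$, and it exceeds $0.9$ when $k\le10\log L$. Some deterministic choice of starting sites does at least as well as the random one. ∎

### E. Dynamic Crowd Vetting

*Proof of Theorem 2.* **Upper bound.** For legitimate $i$ and $j\ne i$, call $(i,j)$ *misleading* if, for some $m\ge r$, the first $m$ observations of $j$ by $i$ give the wrong verdict. This definition covers any attempt by a malicious robot to choose how often it is observed.

Let $\beta_m$ be the sum of these observations minus $m/2$. If $j$ is malicious, Hoeffding's lemma shows that $\exp(4\varepsilon\beta_m+2\varepsilon^2m)$ is a supermartingale. If $j$ is legitimate, the same holds with $-\beta_m$. By the maximal inequality, each pair is misleading with probability at most $e^{-2\varepsilon^2r}\le L/(150N)$, independently of other pairs.

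By (11), except with probability $2Ne^{-3k}\le2e^{-2k}$, each robot is the observer in fewer than $L/20$ misleading pairs and the subject of fewer than $L/20$. Apply Theorem 1(a) to each phase as well. All three events hold with probability at least $1-6e^{-2k}\ge1-e^{-k}$.

Fix a legitimate $i$ and any robot $j$. A legitimate robot $l$ is a voter of $i$, and is right about $j$, provided that:

1. $l\in S_i(\tau_1)$;
2. $l$ meets $i$ in Phase 2, or $l=i$;
3. $(i,l)$ is not misleading;
4. $(l,j)$ is not misleading;
5. $l\in S_j(\tau_1)$, if $j$ is legitimate.

Each condition excludes fewer than $L/20$ robots, so more than $3L/4$ votes are correct. Wrong votes come from fewer than $L/4$ legitimate and fewer than $L/20$ malicious robots. Hence $i$ classifies $j$ correctly.

**Lower bound.** We may assume $cT^*\ge1$, with $c$ from Theorem 1(b). Take $\tau_1=\lfloor cT^*\rfloor$ and the starting sites given there. Let all observations equal $1$ for legitimate robots and $0$ for malicious ones. Then $i$ trusts exactly $S_i=S_i(\tau_1)$, and this relation is symmetric.

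As $\tau_2\to\infty$, all legitimate pairs meet in Phase 2 with probability tending to one. On that event, success requires
$$|S_i\cap S_j|\ge|S_i|/2\quad\text{for all legitimate }i,j.$$
Choose $i$ with $d=|S_i|$ largest, and sum over $j$:
$$Ld/2\le\sum_j|S_i\cap S_j|=\sum_{l\in S_i}|S_l|\le d^2 .$$
So success forces $d\ge L/2$, and then $|S_j|\ge L/4$ for every $j$. By Theorem 1(b), DCV fails with probability greater than $e^{-k}$ for large $\tau_2$. Thus $T_{\rm DCV}\ge\tau_1+1>cT^*$. ∎

### F. Hitting and Meeting Times

*Proof of Theorem 3.* **Hitting time.** If $v$ vanishes at some site, then $\|v\|^2\le T_{\rm hit}\mathcal E(v)$; see [14, Section 3.6.5] or [3, Section 4]. Apply this to $u_x-u_x(x)$. By Cauchy–Schwarz,
$$1\le\big(\sqrt{T_{\rm hit}\mathcal E(u_x)}+u_x(x)\big)^2\le\big(T_{\rm hit}+r/\pi(x)\big)\,b(x).$$
Hence $T^*\le1/\gamma_*\le T_{\rm hit}+r/\pi_{\min}$.

**Meeting time.** Put $\gamma=\gamma_1(\mathcal V)$, which is the value of $\mu$ at $k=r=1$. From any sites, two walks meet within $t=\lceil2T_{\rm meet}\rceil+1$ steps with probability at least $1/2$. For $k=r=1$, (9) and (10) therefore give $\kappa^t\le(1+1/e)/2$. Proposition 1 then yields $\gamma\ge c/T_{\rm meet}$.

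Testing $Q_1$ on $\varphi(x)-\varphi(y)$, for a second eigenfunction $\varphi$ of $P$, gives $\gamma\le1/T_{\rm rel}$. Hence $T_{\rm rel}\le CT_{\rm meet}$. This proves the claimed bound if $k\mu T_{\rm rel}\ge1/400$, so assume the contrary.

Take $F$ from (7). The spectral gap of $H$ is $1/T_{\rm rel}$, so (8) gives $\langle F,\mathbf 1\rangle^2\ge1/2$. Rescale $F$ to have mean one. Then $\langle F,(H+\theta W)F\rangle\le2k\mu$. Under the product measure, define
$$p(x)=\mathbb E[F\mid x_0=x]-1,\qquad s(x,y)=\mathbb E[F\mid x_0=x,x_1=y]-1-p(x).$$
By symmetry, $p(x_0),s(x_0,x_1),\dots,s(x_0,x_k)$ are the images of $F$ under mutually orthogonal projections that commute with $H$. This gives the first two bounds below, and Jensen's inequality gives the third:
$$\mathcal E(p)\le2k\mu,\qquad\mathcal E(s)\le2\mu,\qquad\sum_x\pi(x)^2\big(1+p(x)+s(x,x)\big)^2\le2r\mu .$$
Both $p$ and $s$ have mean zero, so $\|p\|^2$ and $\|s\|^2$ are at most $2k\mu T_{\rm rel}\le1/200$. Consider
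$$g(x,y)=\big(1-4|p(x)p(y)|-4|s(x,y)|\big)_+ .$$
Then $\|g\|\ge1-4\|p\|^2-4\|s\|\ge1/2$, and
$$\mathcal E(g)\le32\big(2\mathcal E(p)\|p\|^2+\mathcal E(s)\big)\le256k^2\mu^2T_{\rm rel}+64\mu .$$
If $g(x,x)>0$, then $|p(x)|<1/2$ and $|s(x,x)|<1/4$. So $g(x,x)\le4|1+p(x)+s(x,x)|$ at every site. It follows that
$$c/T_{\rm meet}\le\gamma\le4Q_1(g)\le1024k^2\mu^2T_{\rm rel}+384r\mu .$$
One of the last two terms is at least $c/(2T_{\rm meet})$, which proves the bound. ∎

## V. Examples

When the relaxation time is bounded, the order of $T^*$ can be read from $\pi$.

**Proposition 2.** *Let $J=\pi_{\min}/r+\sum_x\pi(x)\min\{\pi(x)/r,\,1/k\}$. Then $c/J\le T^*\le20T_{\rm rel}/J$.*

*Proof.* Let $B=\{x:\pi(x)/r>1/k\}$. If $\pi(B)>1/2$, then (4) gives $\mu\le J$. Otherwise, take $f$ proportional to $\mathbf 1_{B^c}$ and all $u_x=\mathbf 1$. This profile gives $\nu\le2J$, and Lemma 1 applies.

For the other direction, every unit vector $v$, number $a>0$ and function $w\ge0$ satisfy
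$$a\operatorname{Var}(v)+\langle v,wv\rangle\ge\tfrac14\sum_x\pi(x)\min\{a,w(x)\}.\tag{12}$$
This is clear if $\operatorname{Var}(v)\ge1/2$. Otherwise the mean $\bar v$ has $\bar v^2\ge1/2$, and we average the inequality $a(v-\bar v)^2+wv^2\ge\min\{a,w\}\bar v^2/2$.

Apply (12) to $u_x$ with $a=1$ and $w=\theta\mathbf 1_x$. Since $T_{\rm rel}\ge1$, this gives $b(x)\ge\theta\pi(x)/(4T_{\rm rel})$. An optimal profile therefore satisfies
$$4T_{\rm rel}\,\nu\ge\operatorname{Var}(f)/k+\langle f,\theta\pi f\rangle .$$
The right side is at least $\pi_{\min}/r$. By (12), it is also at least a quarter of the sum in $J$. So it is at least $J/5$. ∎

**Line.** Theorem 3 gives $T^*=O(n^2+rn)$. The test functions $\varphi(x)-\varphi(y)$ and $\mathbf 1$ give $T^*\ge\max\{T_{\rm rel},\,r/\sum_x\pi(x)^2\}$, so this order is exact. The hitting-time term of (1) has order $rn^2$. Thus, up to $r=n$, additional observations cost only a constant factor.

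**Star.** Proposition 2 gives $T^*=\Theta(\min\{r+k,\ rn\})$.

**Scale-free expanders.** Suppose $T_{\rm rel}=O(1)$ and the $i$-th largest degree has order $(n/i)^{2/3}$. The corresponding stationary mass has order $n^{-1/3}i^{-2/3}$. Evaluating $J$ gives
$$T^*\asymp\begin{cases}rn^{2/3},&k\le rn^{1/3},\\ \sqrt{krn},&rn^{1/3}\le k\le rn,\\ rn,&k\ge rn.\end{cases}$$
Here $T_{\rm meet}=\Omega(n^{2/3})$ and $T_{\rm hit}=\Omega(n)$. For bounded $r$, the bound (1) with $k=\log(N/\delta)$ is therefore too large by a factor $\Omega(k)$ in the first range. In the middle range, which requires very large teams or very small failure probabilities, the time grows like $\sqrt k$. The profile that attains this order avoids the hubs of mass greater than $r/k$.

## VI. Conclusion

For teams satisfying (2), the worst-case time to meet the crowd is determined on every graph by two rates: how quickly a walk leaves a set, and how quickly it meets another walk while confined there. With a sufficient observation threshold, the same quantity gives the detection time of DCV as defined in Section III. We leave open whether $T^*$ can be approximated in polynomial time, and what replaces it when $k$ is much smaller than $\log n$.

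## References

[1] M. Cavorsi, F. Mallmann-Trenn, D. Saldaña, S. Gil, "Dynamic Crowd Vetting: Collaborative detection of malicious robots in dynamic communication networks," arXiv:2304.00551.

[2] F. Mallmann-Trenn, M. Cavorsi, S. Gil, "Crowd Vetting: Rejecting adversaries via collaboration, with application to multi-robot flocking," arXiv:2012.06291.

[3] R. I. Oliveira, Y. Peres, "Random walks on graphs: new bounds on hitting, meeting, coalescing and returning," arXiv:1807.06858.

[4] V. Kanade, F. Mallmann-Trenn, T. Sauerwald, "On coalescence time in graphs: When is coalescing as fast as meeting?" arXiv:1611.02460.

[5] I. Benjamini, J. Hermon, "Rapid social connectivity," arXiv:1608.07621.

[6] M. George, R. Patel, F. Bullo, "The meeting time of multiple random walks," arXiv:1806.08843.

[7] P. L. Krapivsky, S. Redner, "Kinetics of a diffusive capture process: Lamb besieged by a pride of lions," arXiv:cond-mat/9603176.

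[8] M. Moreau, G. Oshanin, O. Bénichou, M. Coppey, "Pascal principle for diffusion-controlled trapping reactions," arXiv:cond-mat/0303273.

[9] A. Drewitz, J. Gärtner, A. F. Ramírez, R. Sun, "Survival probability of a random walk among a Poisson system of moving traps," arXiv:1010.3958.

[10] M. D. Donsker, S. R. S. Varadhan, "On the number of distinct sites visited by a random walk," *Comm. Pure Appl. Math.* 32, 1979.

[11] P. Raghavendra, N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[12] R. Jastrow, "Many-body problem with strong forces," *Phys. Rev.* 98, 1955.

[13] M. Filoche, S. Mayboroda, "Universal mechanism for Anderson and weak localization," *PNAS* 109, 2012.

[14] D. Aldous, J. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

## Appendix: Auxiliary Claims

**Lemma 3.** $\omega\le3(1/\kappa-1)$.

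*Proof.* The operators $\Delta_j$ commute, and $\prod_j(1-a_j)\le(1+\sum_ja_j)^{-1}$ for $a_j\in[0,1]$. Hence $\bar P\preceq(I+H)^{-1}$, and
$$\kappa\le\|D^{1/2}(I+H)^{-1}D^{1/2}\|=\max_{G\ne0}\frac{\langle G,DG\rangle}{\langle G,(I+H)G\rangle}.\tag{13}$$
Put $\sigma=1/\kappa-1$. By (13) there is $G$ with $\langle G,DG\rangle=1$ and $\mathcal E(G)+\langle G,(1-D)G\rangle\le\sigma$.

Let $\chi=D^{1/2}$ and $F=\chi G$, a unit vector. Since $\theta WD\le1-D$, we have $\theta\langle F,WF\rangle\le\sigma$.

Next write $\mathcal E(F)$ as a sum over unordered pairs $z,z'$ that differ in one coordinate. Label each pair so that $W(z)\ge W(z')$. Then
$$(F(z)-F(z'))^2\le2(G(z)-G(z'))^2+2G(z)^2(\chi(z')-\chi(z))^2 .$$
From a given $z$, each coordinate moves with probability at most $1/2$. For a move of coordinate $0$, the last square is at most $1-D(z)$. Only $W(z)$ other coordinates can decrease $W$, and for these the square equals $D(z)(e^{\theta/2}-1)^2\le\theta D(z)$.

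The weighted sum of these squares is thus at most $\frac12(1-D)+\frac12\theta WD\le1-D$. Therefore $\mathcal E(F)\le2\sigma$, and $\omega\le3\sigma$. ∎

The next lemma adapts the moving-target argument of [3, Section 4] to repeated meetings.

**Lemma 4.** $\kappa\le(1+\gamma_*/2)^{-k}$.

*Proof.* Let $D_x$ be multiplication by $e^{-\theta\mathbf 1_x}$ on functions of one site. Since $1-e^{-\theta}\ge\theta/2$, every unit vector $v$ satisfies
$$\frac{\langle v,D_xv\rangle}{1+\mathcal E(v)}\le\frac{1-\theta\pi(x)v(x)^2/2}{1+\mathcal E(v)}\le\frac1{1+\gamma_*/2}.$$
As in (13), this bounds $\|D_x^{1/2}PD_x^{1/2}\|=\|P^{1/2}D_x^{1/2}\|^2$. Hence $\|D_x^{1/2}PD_y^{1/2}\|\le(1+\gamma_*/2)^{-1}$ for all $x,y$.

Indexed by coordinate $0$, the blocks of $K$ are $P(x,y)(D_x^{1/2}PD_y^{1/2})^{\otimes k}$. For a unit vector $F$, put $f(x)=\|F(x,\cdot)\|$. Then
$$\langle F,KF\rangle\le(1+\gamma_*/2)^{-k}\langle f,Pf\rangle\le(1+\gamma_*/2)^{-k}.$$
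Since $K\succeq0$, the claim follows. ∎

**Lemma 5.** $\kappa\ge e^{-108k\nu}$.

*Proof.* Every diagonal entry of $K$ is at least $2^{-k-1}e^{-k}\ge e^{-3k}$, which settles the case $\nu\ge1/36$. Otherwise take an optimal profile, so that $R=R(f,u)\le1/36$. Put $v_x=D_x^{1/2}u_x$ and $a(x,y)=\langle v_x,Pv_y\rangle\ge0$. The vector (7) gives
$$\kappa\ge\sum_{x,y}q(x,y)f(x)f(y)\,a(x,y)^k.\tag{14}$$

Let $s_x=\theta\pi(x)u_x(x)^2$. Then $\|v_x\|^2\ge1-s_x$ and $\|u_x-v_x\|^2\le s_x/4$. Consequently,
$$a(x,x)\ge1-2\mathcal E(u_x)-\tfrac32s_x,\qquad\|v_x-v_y\|^2\le3\|u_x-u_y\|^2+\tfrac34(s_x+s_y).$$
Since $2a(x,y)\ge a(x,x)+a(y,y)-\|v_x-v_y\|^2$, we obtain
$$1-a(x,y)\le\tfrac32\big(b(x)+b(y)+\|u_x-u_y\|^2\big).\tag{15}$$

Keep in (14) only the pairs with $f(x)\le3f(y)$ and $f(y)\le3f(x)$. Let $m\le1$ be the sum of their weights $q(x,y)f(x)f(y)$. The diagonal pairs are kept, so $m\ge1/2$. The sum of all weights is $1-\mathcal E(f)$, and each discarded pair has $f(x)f(y)\le(f(x)-f(y))^2$. So also $m\ge1-3\mathcal E(f)$.

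By (15), the weighted sum of $1-a(x,y)$ over the kept pairs is at most $9R$. Jensen's inequality now gives
$$\kappa\ge m(1-18R)^k\ge e^{-6\mathcal E(f)-36kR}\ge e^{-36k\nu}.\qquad∎$$
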